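# Pronounced energy minima and quasi-polynomial folding of lattice proteins by the Metropolis algorithm with segment moves

Claude

*Autonomous unpublished manuscript*

**Keywords:** Metropolis algorithm; Markov chain mixing time; Protein folding; Self-avoiding walk

## Abstract

Šali, Shakhnovich and Karplus (1994) conjectured that the Metropolis algorithm folds a lattice protein rapidly exactly when its energy minimum is pronounced. Nakade and Biswas (2012) showed that lowering the energy of the minimum alone never shortens the relaxation time, and asked about more physical ways of widening the gap. We study the conjecture for self-avoiding chains of $n$ beads in the cubic lattice, with moves that apply a lattice symmetry to a segment of the chain.

We prove a form of the conjecture for short-range contact energies, when the inverse temperature and the energy needed to pull a native fragment open are polylogarithmic. In that case all fragments fold in quasi-polynomial time from every start if and only if each has at least inverse quasi-polynomial equilibrium probability of being native. At temperature $1/(2\log n)$ we obtain explicit proteins that fold into a solid cube in $n^{O(\log n)}$ steps, and along any prescribed self-avoiding walk, magnified by a constant, in $n^{O(\log^2 n)}$ steps.

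With long-range contacts a pronounced minimum is not sufficient. Strengthening some native contacts of the cube gives a protein with bounded contact energies and a constant gap whose worst-case folding time is $\exp(\Omega(n^{2/3}))$ at every temperature.

## 1. Introduction

A protein finds its native shape in a tiny fraction of the time that a blind search of its conformations would take. This fact, Levinthal's paradox, is commonly studied in the lattice model. There a protein is a chain of $n$ beads, and a *conformation* $x$ lays the chain out as a self-avoiding walk in $\mathbb Z^3$. Two non-consecutive beads $i<j$ form a *contact* if they occupy adjacent sites. The energy $E(x)$ is the sum of given numbers $B_{ij}$ over the contacts of $x$. From experiments with 27 beads, Šali, Shakhnovich and Karplus [12,13] conjectured that the Metropolis algorithm finds the minimum of $E$ rapidly if and only if that minimum is pronounced, that is, separated from the other energies by a large gap.

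Clote [2] proved an upper bound that improves as the gap grows, for pivot moves and with beads allowed to share sites. Nakade and Biswas [9] then showed that the relaxation time itself cannot decrease when the lowest energy is lowered and all others are kept fixed. They noted that such a change need not come from any contact energies, and asked what happens under more realistic changes.

Neither result tells us how the folding time of a self-avoiding chain grows with $n$. Zwanzig, Szabo and Bagchi [16] showed that a local bias towards the native state removes the paradox, but their model has no self-avoidance. Finkelstein and Badretdinov [4] argued on physical grounds for folding times of about $\exp(n^{2/3})$. Simulations [15] and experimental data [10] suggest that contacts between beads close along the chain favour rapid folding. We know of no earlier proof that the Metropolis algorithm folds a self-avoiding chain into a compact native state in subexponential time from every start.

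We prove such bounds here, for moves that apply a lattice symmetry to the bonds of a segment. Our main tool, Theorem 1, bounds the relaxation time for every matrix $B$ by two static quantities. One is the total strength $w$ of the contacts that can span a bead. The other compares the weight of all conformations of a fragment with the weight of those whose two ends are exposed.

Theorem 2 deduces a thermodynamic form of the conjecture when $w/T$ is small, $T$ being the temperature. It holds on the exponential scale for every native state, and on the quasi-polynomial scale for native states whose fragments are cheap to pull open. Theorem 3 gives proteins that fold in quasi-polynomial time at $T=1/(2\log n)$, either into a solid cube or along an arbitrary magnified walk. Theorem 4 shows that the dependence on $w$ is real: making native contacts more attractive can produce a protein that, from its worst start, folds slowly at every temperature.

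Unlike the eigenvalue argument of [9], our proof is geometric. It builds a multicommodity flow in the sense of Sinclair [14]. The elementary step is the unfolding of Hammersley and Welsh [6], in the zigzag form used by Duminil-Copin and Hammond [3]. The parameter $w$ plays the role that cutwidth plays for spin systems [1]. Randall and Sinclair [11] earlier bounded a mixing time by a ratio of walk counts, for a Markov chain that changes the length of the walk and has no contact energies. The new ingredient is a recursion that unfolds and resamples a chain of fixed length while keeping only $O(\log n)$ cuts open at a time.

## 2. Preliminaries

A *fragment* is an interval $J=[a,b]$ of beads with $a<b$. We regard its conformations up to translation, so that a conformation is a sequence of $b-a$ unit vectors, its *bonds*. Its energy counts only the contacts inside $J$. With $\beta=1/T$, its *weight* is $W(x)=e^{-\beta E(x)}$, and $Z_J$ is the total weight of the conformations of $J$. The restriction of $x$ to a smaller fragment $I$ is written $x|I$.

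The *width* of $B$ is
$$w=\max_k\sum_{i<k<j}|B_{ij}|.$$
Bounded energies of bounded range $|i-j|$ give $w=O(1)$. Cutting $J$ at an interior bead $k$ gives the fragments $[a,k]$ and $[k,b]$, and
$$e^{-\beta w}\le \frac{W(x)}{W(x|[a,k])\,W(x|[k,b])}\le e^{\beta w}. \tag{1}$$

A *move* chooses a fragment and one of the 48 symmetries of $\mathbb Z^3$ that fix the origin, and applies the symmetry to each bond of that fragment. There are $d=48\binom n2$ moves. They include the pivots and the usual end, corner and crankshaft moves. At each step the Metropolis algorithm does nothing with probability $1/2$. Otherwise it proposes a uniformly random move, say from $x$ to $z$. It rejects $z$ if $z$ is not self-avoiding, and otherwise accepts it with probability $\min\{1,W(z)/W(x)\}$.

The resulting transition matrix $P$ is reversible for $\pi=W/Z_{[1,n]}$. Put $Q(x,z)=\pi(x)P(x,z)$. Distinct conformations that are one move apart satisfy
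$$Q(x,z)\ge \frac{\min\{\pi(x),\pi(z)\}}{2d}. \tag{2}$$
Let $\lambda$ be the second largest eigenvalue of $P$, let $t_{\rm REL}=1/(1-\lambda)$, and let $\Phi$ be the minimum of $Q(S,S^c)/\pi(S)$ over sets with $0<\pi(S)\le1/2$. We use the standard inequalities [7]
$$t_{\rm REL}\le \frac{2}{\Phi^2},\qquad t_{\rm MIX}(\epsilon)\le\Big\lceil t_{\rm REL}\log\frac1{\epsilon\pi_{\min}}\Big\rceil, \tag{3}$$
where $t_{\rm MIX}(\epsilon)$ is the total variation mixing time.

For a set $F$ of conformations, $t_{\rm HIT}(F)$ is the expected time to reach $F$ from the worst start. The *folding time* $t_{\rm FOLD}$ is $t_{\rm HIT}$ of the set of minimum energy conformations, and $\pi^*$ is the stationary probability of that set. The *gap* is the difference between the two lowest values of $E$.

The *height* $h_i$ of bead $i$ is its first coordinate, and the *mirror image* of a conformation is obtained by negating heights. A conformation of $[a,b]$ is

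- *rising* if $h_a\le h_b$;
- *grounded* if $h_a\le h_i$ for all $i$;
- *topped* if $h_i\le h_b$ for all $i$;
- a *bridge* if bead $a$ is strictly lower, and bead $b$ strictly higher, than every other bead.

A concatenation of bridges is a bridge.

**Notations.** We use the following throughout.

$Y_J$: the total weight of the bridges of $J$.

$\mu_J$: the distribution $W/Y_J$ on the bridges of $J$.

$\Lambda$: the maximum of $Z_J/Y_J$ over all fragments $J$.

$A$: the number $n\Lambda e^{\beta w}$.

$C,c$: positive absolute constants, which may change from line to line.

Logarithms are natural, and *quasi-polynomial* means at most $\exp((\log n)^{O(1)})$.

## 3. Results

We begin by describing the conformations through which our flow passes. Let $x$ be a conformation of $J$. Cut $J$ into consecutive fragments and put a *piece* on each fragment $I$. A piece is either *old*, meaning $x|I$ or its mirror image, or *fresh*, meaning an arbitrary bridge of $I$. The concatenation of the pieces is an *unfolding* of $x$ if

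- every piece other than the first is grounded, and so is the first if $x$ is grounded;
- every piece other than the last is topped, and so is the last if $x$ is topped.

In particular, $x$ itself and all bridges of $J$ are unfoldings of $x$.

**Lemma 1.** *(i) Every unfolding is self-avoiding. (ii) Every unfolding of a bridge is a bridge. (iii) An unfolding of $x$ remains one if a piece is replaced by an unfolding of that piece, or if a run of fresh pieces is replaced by a bridge.*

**Proof.** (i) Suppose beads $i<j$ coincide. The piece $p$ containing the bond $(i,i+1)$ differs from the piece $p'$ containing the bond $(j-1,j)$, because pieces are self-avoiding. Now $p$ is topped, $p'$ is grounded, and the pieces between them are both. So the heights of bead $i$, of the successive cut points between $i$ and $j$, and of bead $j$ form a non-decreasing sequence, which must be constant.

It follows that none of these pieces is a bridge, so all are old. Each of their portions between $i$ and $j$ has vertical displacement zero, and hence has the same displacement as in $x$. Thus beads $i$ and $j$ coincide in $x$, a contradiction.

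(ii) If $x$ is a bridge, all pieces are grounded and topped. The first piece cannot be a mirrored old piece, since that would begin with a downward bond. It is therefore a bridge or an initial part of $x$, and its first bead is strictly its lowest. Later pieces lie no lower than its last bead. The other end is symmetric.

(iii) For an old piece this follows from the definition, and for a fresh piece from (ii). The last assertion holds because bridges are grounded and topped. □

**Lemma 2.** *A rising conformation with at least two bonds can be turned, by at most one move, into an unfolding of itself that consists of two or three old pieces, all rising.*

**Proof.** Let the fragment be $[a,b]$. If the heights are non-decreasing, cut at any interior bead. Otherwise choose $s<t$ maximizing $h_s-h_t$, which is then positive. By maximality, $h_i\le h_s$ for $i\le t$, and $h_i\ge h_t$ for $i\ge s$.

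Mirror the bonds of $[s,t]$. Then $[a,s]$ is topped, $[s,t]$ is grounded and topped, and $[t,b]$ is grounded. Discard a part if it has no bonds. The outer parts are unchanged, so the conditions at the two ends hold. At least two parts remain, since $h_a\le h_b$ excludes $(s,t)=(a,b)$. Finally, a piece that is grounded or topped is rising. □

A *routing* of $J$ assigns to each rising conformation $x$ a random finite sequence $\Gamma_x$ of unfoldings of $x$. The sequence starts at $x$, and consecutive terms differ by at most one move. Its last term is a bridge whose distribution, the *final law*, does not depend on $x$. Let $N(x,z)$ be the expected number of occurrences of $z$ in $\Gamma_x$. The routing has *load* $K$ if
$$\sum_x W(x)N(x,z)\le K\,W(z)\quad\text{for all } z.$$

**Lemma 3.** *Suppose $J$ has a routing of load $K$, and $\nu$ is a distribution on the bridges of $J$ with $\nu\le\theta W/Z_J$. Then $J$ has a routing of load $(1+\theta)K$ with final law $\nu$.*

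**Proof.** Follow $\Gamma_x$ to its last term $u$. Then sample a pair $(y,\Gamma_y)$, with $y$ drawn from $\nu$, conditioned on $\Gamma_y$ ending at $u$. Follow $\Gamma_y$ backwards. The last terms of $\Gamma_x$ and $\Gamma_y$ have the same law, so after averaging over $u$ the pair has its unconditioned law, whatever $x$ is.

The terms of $\Gamma_y$ are bridges by Lemma 1(ii), and hence are unfoldings of $x$. They add at most $Z_J\sum_y\nu(y)N(y,z)\le\theta KW(z)$ to the sum defining the load. □

**Lemma 4.** *There is an absolute constant $C_0$ such that every fragment with at most $2^k$ bonds has a routing of load $A^{C_0(k+1)}$.*

**Proof.** We use induction on $k$. A single bond can be turned upwards by one move, which gives load 6.

Suppose that all fragments with at most $2^k$ bonds have routings of load $K\ge1$. Let $J$ have between 2 and $2^{k+1}$ bonds. Fix an interior bead $q$ that cuts $J$ into two *halves* of at most $2^k$ bonds each.

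For $U\subset J$ with at most $2^k$ bonds, let $\nu_U=\mu_U$ if $q$ is not interior to $U$. Otherwise let $\nu_U$ be the product of the laws $\mu$ on the two parts into which $q$ cuts $U$. By (1),
$$\nu_U\le\Lambda^2e^{2\beta w}\,W/Z_U .$$
Lemma 3 gives a routing of $U$ with final law $\nu_U$ and load $K'=(1+\Lambda^2e^{2\beta w})K$. To *refresh* $U$ is to run this routing on the current conformation of $U$, with new randomness, leaving all other bonds unchanged. We regard the outcome as one fresh piece, or as two if $q$ is interior to $U$.

We construct $\Gamma_x$ in rounds. At the start of a round the current unfolding has exactly one old piece, the *core*, which is rising. Initially the core is $x$. The *margins* are the parts of $J$ to the left and right of the core, a part being cut in two if $q$ is interior to it. Each margin lies in one half and carries one fresh piece. A round has three steps.

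1. If the core has at least two bonds, apply Lemma 2 to it. A longest resulting piece becomes the new core, and the others are called *light*. If the core is a single bond, call it light; there is then no new core, and the new margins are the two halves.
2. Refresh each light piece. It is rising and has at most $2^k$ bonds.
3. Refresh each new margin. No fresh piece has $q$ in its interior, so the margin is a run of fresh pieces and hence a bridge.

By Lemma 1, every conformation met is an unfolding of $x$. The core disappears after fewer than $n$ rounds. The two halves then carry independent samples of their laws $\mu$, so we have a routing.

It remains to bound its load. The sequence of cuts and refreshed fragments is determined by $x$. The law of the outcome of a refresh does not depend on its input. Therefore, given $x$, the fresh pieces present at the start of any refresh are independent, and the one on $I$ has law $\mu_I$. At that moment there are at most six pieces: two outside the previous core, three from it, and one more from the cut at $q$.

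The *type* of a refresh records these cuts, whether each piece is fresh, old or mirrored old, the refreshed fragment $U$, and the serial number of the refresh. There are at most $n^C$ types. Fix one, and put
$$\alpha(y)=\sum_xW(x)\Pr[\Gamma_x\text{ has a refresh of this type, and it starts from }y].$$
Every $x$ that contributes is determined by $y$ on the old pieces. Summing over its restrictions to the other pieces, and using (1) at each cut, we get
$$\alpha(y)\le e^{5\beta w}\prod_{I\text{ old}}W(y|I)\prod_{I\text{ fresh}}Z_I\,\frac{W(y|I)}{Y_I}\le e^{10\beta w}\Lambda^6\,W(y).$$

A refresh starting from $y$ can visit $z$ only if their bonds agree outside $U$. In that case (1) gives
$$W(y)\le e^{4\beta w}\,W(z)\,\frac{W(y|U)}{W(z|U)}.$$
Let $N_U$ denote the expected numbers of occurrences in the routing of $U$. The refreshes of our type contribute at most
$$\sum_y\alpha(y)\,N_U(y|U,\,z|U)\le e^{14\beta w}\Lambda^6K'\,W(z),$$
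where $y$ ranges over the conformations that agree with $z$ outside $U$.

Every term of $\Gamma_x$ except the first belongs to a refresh. Hence the load is at most $1+n^Ce^{14\beta w}\Lambda^6K'$, which is at most $A^{C_0}K$ for a large enough $C_0$. □

We can now prove the general bound.

**Theorem 1.** *For every matrix $B$, every temperature and every non-empty set $F$ of conformations,*
$$t_{\rm REL}\le A^{C\log n}\qquad\text{and}\qquad \frac1{2\pi(F)}-1\le t_{\rm HIT}(F)\le\frac{A^{C\log n}}{\pi(F)}.$$

**Proof.** Take the routing of $[1,n]$ from Lemma 4. Extend it to conformations that are not rising by first mirroring the whole chain. The extended family has load $K\le A^{C\log n}$.

Draw $X$ from $\pi$ and follow $\Gamma_X$. As in Lemma 3, continue backwards along a path $\Gamma_{X'}$ conditioned to have the same last term, with $X'$ drawn from $\pi$. The last term of a path is independent of its start, so $X$ and $X'$ are independent. The combined path visits each $z$ at most $2K\pi(z)$ times in expectation. By (2), its expected number of steps from $z$ to a different conformation $z'$ is at most $4dK\,Q(z,z')$. Thus every set $S$ satisfies
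$$\pi(S)\pi(S^c)=\Pr[X\in S,\ X'\notin S]\le4dK\,Q(S,S^c).$$
So $\Phi\ge1/(8dK)$, and (3) gives the bound on $t_{\rm REL}$.

From any start, the chain is in $F$ at time $t_{\rm MIX}(\pi(F)/2)$ with probability at least $\pi(F)/2$. Repeating this trial gives $t_{\rm HIT}(F)\le 2t_{\rm MIX}(\pi(F)/2)/\pi(F)$. Since $|E|\le nw$, we have $\pi(F)\ge\pi_{\min}\ge6^{-n}e^{-2\beta nw}$, and the upper bound follows from (3).

Finally, a chain started from $\pi$ avoids $F$ up to time $t$ with probability at least $1-(t+1)\pi(F)$. Summing the positive parts over $t\ge0$ gives the lower bound. □

To apply Theorem 1 we need to bound $\Lambda$. The argument of Hammersley and Welsh [6] gives a bound that always holds.

**Lemma 5.** $\log\Lambda\le C\sqrt n\,(\log n+\beta w)$.

**Proof.** Fragments with at most two bonds have $Z_J/Y_J\le36$. Given a conformation of a longer fragment, remove its first and last bonds, and cut the rest at a lowest bead. Going forwards, cut at the last highest bead of what remains, then at the last lowest bead, and so on. Do the same going backwards. In each direction the height ranges of the pieces strictly decrease from the second piece on, so there are $O(\sqrt n)$ pieces.

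Mirror the descending pieces and add an upward bond at each end. The result is self-avoiding by Lemma 1(i), and it is a bridge. This map has at most $n^{C\sqrt n}$ preimages for each bridge. By (1) it changes weights by a factor of at most $e^{C\beta w\sqrt n}$. □

A much better bound holds when the fragments have pronounced minima. Fix a conformation $x^*$ of the chain, to be called *native*. Consider a fragment $J$ as a chain on its own, and let $F_J$ be the set of its conformations congruent to $x^*|J$. Let $p_J$ be the stationary probability of $F_J$, and let $t_J=t_{\rm HIT}(F_J)$. Put
$$D=\max_J 1/p_J .$$

The *opening cost* $\kappa$ is the least non-negative number such that every $J$ has a bridge of energy at most $E(x^*|J)+\kappa$. For example, suppose each fragment of $x^*$ can be cut into at most $r$ parts, each having its two extreme heights at its two ends. Then the construction in Lemma 5 gives $\kappa\le2(r+1)w$.

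**Theorem 2.** *(a) For every $B$ and every temperature,*
$$\Big|\log(1+t_{\rm FOLD})-\log\frac1{\pi^*}\Big|\le C\sqrt n\,\log n\,(\log n+\beta w).$$
*In particular, if $\beta w=o(\sqrt n/\log n)$, then $t_{\rm FOLD}\le e^{o(n)}$ if and only if $\pi^*\ge e^{-o(n)}$.*

*(b) For every $B$, every temperature and every $x^*$,*
$$\frac D2-1\le\max_Jt_J\le\big(nD\,e^{\beta(w+\kappa)}\big)^{C\log n}.$$
*In particular, if $\beta(w+\kappa)\le(\log n)^{O(1)}$, then $\max_Jt_J$ is quasi-polynomial if and only if $D$ is.*

**Proof.** Part (a) follows from Theorem 1 and Lemma 5. For (b), the set $F_J$ has at most 48 elements, so
$$Z_J\le48D\,W(x^*|J)\le48De^{\beta\kappa}\,Y_J .$$
Hence $\Lambda\le48De^{\beta\kappa}$. Now apply Theorem 1 to each fragment. □

Next we construct proteins to which part (b) applies. Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be a self-avoiding walk with $m\ge2$, and call the sets $2\gamma_k+\{0,1\}^3$ *cells*. A site is even or odd according to the sum of its coordinates. Any even site and any odd site of a cell are the ends of a Hamiltonian path of that cell; up to symmetry there are only two cases to check. Every face of a cell has sites of both parities.

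We can therefore *thread* the cells, that is, fill them one after another with a chain of $n=8m$ beads that enters each cell at an even site and leaves it at an odd site. Let $x^*$ be any such conformation. The eight beads in a cell form a *block*. A contact of $x^*$ is *local* if it lies within one block or joins consecutive blocks.

Let $B^\gamma$ equal $-1$ on the local contacts and $0$ elsewhere. A block has five internal contacts and three with each neighbour along the chain, so $B^\gamma$ has width at most 11. More generally, call $B$ *admissible* if it vanishes outside the contacts of $x^*$, has all entries in $[-132,0]$, and is at most $-1$ on the local contacts. Such matrices reward only native contacts, as in the models of Gō [5]. For them, $E(z)-E(x^*|J)$ is the sum of $|B_{ij}|$ over the contacts of $x^*|J$ missing from $z$.

**Lemma 6.** *Let $B$ be admissible. The minimum energy conformations are those congruent to $x^*$, and the gap is at least 1. If $\beta\ge2\log n$, then $Z_J\le C\,W(x^*|J)$ for every $J$, and so $D\le C$.*

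**Proof.** Every 4-cycle of $\mathbb Z^3$ is a unit square. So if the vertices of a unit square are matched in order, by lattice edges, to those of a disjoint 4-cycle, then the latter is the translate of the square by a unit normal. Applying this slice by slice, we see that an injective, adjacency-preserving image of a $2\times2\times4$ box is congruent to the box.

Call a pair of consecutive blocks *spoiled* if one of the native contacts within the pair is missing. An unspoiled pair is congruent to its native form. The first two assertions follow. Moreover, in an unspoiled pair the bonds of the first block determine the next eight bonds.

A missing contact spoils at most two pairs, so the excess energy is at least half the number of spoiled pairs. At most 21 bonds of $J$ lie in its first complete block or outside its run of complete blocks. Choosing these first and then adding one block at a time, we obtain
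$$Z_J/W(x^*|J)\le6^{21}\big(1+6^8e^{-\beta/2}\big)^m .$$
This is bounded when $\beta\ge2\log n$. □

Our first example is the *cube*. Let $L$ be a multiple of 4, and let $\gamma$ fill $\{1,\dots,L\}^3$ layer by layer in order of height. In the first layer it runs back and forth along rows parallel to $e_3$, advancing in direction $e_2$. Each later layer retraces the previous one backwards. Then $n=8L^3$, and $x^*$ fills a cube of side $2L$.

**Lemma 7.** *Let $B$ be admissible for the cube. (i) $\kappa\le C$. (ii) Suppose that $B_{ij}=B^\gamma_{ij}$ whenever $j>n/2$. Then the gap is at most 11, and $t_{\rm FOLD}\ge\exp(cn^{2/3})$ for $\beta\le(\log n)/33$ and large $n$.*

**Proof.** (i) For a fragment with fewer than 32 bonds, use the straight vertical bridge. Otherwise let $J=[a,b]$. Any 15 consecutive beads include a whole block. So we can choose $a'\in[a+1,a+15]$ on the lower face of its cell, and $b'\in[b-15,b-1]$ on the upper face of its cell. Then $x^*|[a',b']$ is grounded and topped. Turning the other bonds of $J$ upwards gives a bridge that misses $O(1)$ native contacts.

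(ii) To *lift* a block is to replace its seven internal bonds by upward bonds. Take any set of blocks in the second half of the chain and lift them, from last to first. We claim that each lift preserves self-avoidance.

Before the lift, earlier beads lie no higher than the upper face of the block's cell, later beads lie no lower than its lower face, and both avoid the cell. So the earlier beads avoid the new column. The later beads are translated and rise by at least 6, so they clear the earlier ones. They also avoid the translated cell, which contains every site of the column that is not below its lower face. This proves the claim.

Each lift costs at most 11, which bounds the gap. There are $n/16$ blocks to choose from, so
$$\pi^*\le48\,(1+e^{-11\beta})^{-n/16}.$$
For $\beta\le(\log n)/33$ this is at most $48\exp(-n^{2/3}/32)$. Now apply Theorem 1. □

Our second example has an arbitrary shape. The *magnification* of a walk replaces each step by seven equal steps.

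**Lemma 8.** *If $\gamma$ is the magnification of a self-avoiding walk $\eta$, then $B^\gamma$ has $\kappa\le C\log n$.*

**Proof.** Fix a fragment $J$. Let $\eta'$ be the longest subwalk of $\eta$ such that the blocks along its magnification lie in the interior of $J$. If there is no such subwalk with at least one step, then $J$ has bounded length and the straight bridge will do. Otherwise we first rearrange the magnification of $\eta'$ into a grounded and topped self-avoiding walk $\tilde\gamma$ of the same length.

Let $\rho$ be the rotation $\mathrm{diag}(-1,-1,1)$. Applying $\rho$ if necessary, choose times $s<t$ at which $\eta'$ is lowest and highest respectively. Put $f_0=f_1=0$ and $f_i=f_{i-1}+f_{i-2}+1$. Starting from the initial time $t_0$, proceed as follows.

- If the height stays within $f_i$ of its value at $t_i$ throughout $[t_i,s]$, stop and put $l=i$.
- Otherwise let $t_{i+1}\le s$ be the first time after $t_i$ at which it differs from that value by $f_i+1$. Let $P_i$ be the subwalk on $[t_i,t_{i+1}-1]$, rotated by $\rho$ if necessary so that it rises by $f_i$. Discard the step leading to $t_{i+1}$.

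Each $P_i$ with $i<l$ is topped and goes at most $f_i$ below its start. Carry out the symmetric construction from the other end towards $t$; it yields grounded pieces. The remaining central piece $P_l$ contains $[s,t]$ and goes at most $f_l$ below its start. Since $f_i$ grows exponentially, there are $O(\log n)$ pieces. Number them all $0,1,2,\dots$ along the walk.

To form $\tilde\gamma$, magnify the pieces and replace each discarded step by a *connector* with steps
$$e_2,\ e_1,\ e_1,\ e_1,\ e_1,\ e_1,\ e_3 .$$
Exchange its first two steps if the preceding step is $-e_2$, and its last two if the following step is $-e_3$. Connector $j$ joins pieces $j$ and $j+1$.

We check that $\tilde\gamma$ is self-avoiding, starting with parts that are far apart in the numbering. For $i\le l$, let $H_i$ be the height at which piece $i$ starts, so that $H_{i+1}=H_i+7f_i+5$ for $i<l$. For $2\le i\le l$, piece $i$ stays at or above
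$$H_i-7f_i=H_{i-2}+3 .$$
Everything after the central piece lies at or above the end of that piece. Hence everything from piece $i$ onwards lies strictly above $H_{i-2}$. Everything up to the start of piece $i-2$ lies at or below $H_{i-2}$. The symmetric statements hold at the other end.

Since $f_0=f_1=0$, it follows that $\tilde\gamma$ is grounded and topped. It also follows that piece $j$ and connector $j$ cannot meet piece $j'$ or connector $j'-1$ when $j'-j\ge7$. Indeed, if $j+3\le l$ we use the separation with $i=j+3$. Otherwise $j'-3\ge l$, and we use its counterpart at the other end.

It remains to consider seven consecutive pieces and the connectors between them. Let $\tilde\gamma$ start at the origin. Piece $j$ lies in the set $G_j$ of sites that agree with $j(5,1,1)$ modulo 7 in at least two coordinates. Seven consecutive sets $G_j$ are disjoint. Relative to its start, the interior sites of connector $j$ are
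$$(0,1,0)\text{ or }(1,0,0);\qquad(1,1,0),\dots,(4,1,0);\qquad(5,1,0)\text{ or }(4,1,1).$$
The first lies in $G_j$ and the last in $G_{j+1}$, and the interior sites meet the seven sets in no other way. A piece uses at most one edge at each of its end vertices, and the exchanges keep these two sites off those edges.

Finally, the second and third coordinates along connector $j$ are congruent to $j$ or $j+1$. So only consecutive connectors could meet, and only at a site within distance 1 of both ends of the piece between them. These ends are at least 7 apart unless the piece is a single site. In that case the two connectors form a monotone path. Thus $\tilde\gamma$ is self-avoiding.

Now thread the cells of $\tilde\gamma$. The cells of each piece are the images of native cells under a map $v\mapsto v+2u$ or $v\mapsto\rho v+(1,1,0)+2u$ with $u\in\mathbb Z^3$. Both maps preserve parity, so we may copy $x^*$ in all cells of a piece except its first and last. Thread the remaining $O(\log n)$ cells anew, beginning on the lower face of the first cell of $\tilde\gamma$ and ending on the upper face of the last. Turn the $O(1)$ remaining bonds of $J$ upwards; there is at least one at each end. The result is a bridge that misses $O(\log n)$ local contacts. □

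**Theorem 3.** *Let $B=B^\gamma$.*

*(a) For the cube, $t_{\rm FOLD}\le\exp(C\beta\log n)$ if $\beta\ge2\log n$, while $t_{\rm FOLD}\ge\exp(cn^{2/3})$ if $\beta\le(\log n)/33$ and $n$ is large.*

*(b) For the magnification of any self-avoiding walk, $t_{\rm FOLD}\le\exp(C\beta\log^2n)$ if $\beta\ge2\log n$.*

*At $\beta=2\log n$ the two upper bounds are $n^{O(\log n)}$ and $n^{O(\log^2n)}$.*

**Proof.** Combine Theorem 2(b) with $w\le11$ and Lemmas 6–8. □

Our last result shows that the width cannot be ignored. Take the cube, and split it into a *left* and a *right* side by the middle plane perpendicular to $e_2$, with the chain starting on the left. Let $k\le L/2$ be even. On each side choose a $k\times k\times k$ cube of cells in the lowest $k$ layers, and call these two cubes *domains*.

A contact of $x^*$ is *strong* if both its beads lie in the same domain, or if it is local and both its beads lie in $[1,n/2]$. Let $B^{(k)}$ be obtained from $B^\gamma$ by giving every strong contact the value $-132$. This matrix is admissible. Passing from $B^\gamma$ to $B^{(k)}$ does not decrease $E(z)-E(x^*)$ for any $z$.

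**Theorem 4.** *There is a constant $k_0$ such that the following holds for even $k$ with $k_0\le k\le L/2$. The matrix $B^{(k)}$ has width $\Theta(k^2)$, its gap lies in $[1,11]$, and its minimum energy conformations are those congruent to $x^*$. Moreover:*

*(a) If $\beta\ge2\log n$, then $D\le C$ and*
$$\exp(c\beta k^2)\le t_{\rm FOLD}\le\exp(C\beta k^2\log n).$$

*(b) If $k=L/2$, then $t_{\rm FOLD}\ge\exp(cn^{2/3})$ at every temperature.*

**Proof.** A native contact joins beads in the same layer or in adjacent layers, so $O(k^2)$ rewarded contacts span any bead. On the other hand, $\Omega(k^2)$ of them span the last bead of the first layer. This gives the width. Lemmas 6 and 7 and Theorem 2(b) now give all the claims except the lower bounds for $\beta\ge(\log n)/33$. Assume this inequality from now on.

Call a conformation $z$ *sound* if it misses fewer than $k^2/120$ strong contacts. The blocks of a domain are the vertices of a $k\times k\times k$ grid graph. Delete an edge of this graph if $z$ misses a native contact within the union of its two blocks. Each missing contact deletes at most six edges, so for sound $z$ fewer than $k^2/20$ edges are deleted.

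A set $V$ containing at most half of the vertices of the grid has at least $|V|/k$ boundary edges. (Join each ordered pair of vertices by correcting one coordinate at a time; each edge is then used at most $k^4/2$ times.) Hence the components with at most $k^3/2$ blocks contain at most $2k\cdot k^2/20=k^3/10$ blocks in total. So one *main component* contains at least $0.9k^3$ blocks.

By the rigidity shown in Lemma 6, $z$ places the main component according to a single isometry applied to $x^*$. Call these isometries $g_1$ and $g_2$ for the left and right domains, and put $g(z)=g_1^{-1}g_2$.

**Proposition 1.** *If sound conformations $z$ and $z'$ differ by one move, then $g(z)=g(z')$.*

**Proof.** The move divides the chain into at most three intervals and moves each by an isometry. One interval contains at least $(k-2)/3\ge k/4$ of the lowest $k$ layers entirely. Let $f$ be its isometry. This interval contains at least a quarter of each domain, so in each domain it contains a block lying in the main components of both $z$ and $z'$. An isometry is determined by its action on a block. Hence $g_i'=fg_i$ for $i=1,2$, and the claim follows. □

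Let $J_1=[1,n/2]$ and $J_2=[n/2,n]$. Soundness and the value of $g$ depend only on the restriction to $J_1$.

**Proposition 2.** *There is a topped, sound conformation $y$ of $J_1$ that misses at most $40k$ strong contacts and has $g(y)\ne\mathrm{id}$.*

**Proof.** Start from $x^*|J_1$ and translate the right side of the lowest $k$ layers by $2e_2$. Since $k$ is even, the only bonds broken are the $k$ bonds that cross the middle plane in these layers, one in each.

Consider the block just to the left of such a bond. Its cell and the vacated cell next to it form a box of four $2\times2$ slices, numbered 0 to 3 in direction $e_2$. One end bead of the block is at a site $v'$ of slice 1 and must go to $v'+2e_2$. The other is at a site $v$ and must stay there. The sites $v$ and $v'$ have opposite parity. We need a self-avoiding path of seven steps in the box from $v$ to $v'+2e_2$.

If $v$ is in slice 0, the required displacement within the slices is even, and we take one suitable step in each of the four slices. If $v$ is in slice 1, it is adjacent to $v'$. We then take two steps to the opposite corner in slice 1, two steps back in slice 2, and one step in slice 3. With the steps between slices, each path has length seven.

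The only strong contacts lost involve the $8k$ rerouted beads, and each bead has at most five contacts. For large $k$ we have $40k<k^2/120$, so $y$ is sound, and $g(y)$ is the translation by $2e_2$. Every bead stays in its layer, and bead $n/2$ remains on the upper face of layer $L/2$. So $y$ is topped. □

Let $S$ be the set of sound conformations with $g\ne\mathrm{id}$, and let $R$ be the set of unsound conformations. The set $S$ contains no minimum energy conformation. By Proposition 1 every exit from $S$ leads into $R$, so $Q(S,S^c)\le\pi(R)$. Start the chain from $\pi$ conditioned on $S$. By a union bound for the stationary chain, it leaves $S$ within $t$ steps with probability at most $t\,\pi(R)/\pi(S)$. Therefore
$$t_{\rm FOLD}\ge\frac{\pi(S)}{2\pi(R)}. \tag{4}$$

Put $W_1=W(x^*|J_1)$. The conformation $y$ followed by any bridge of $J_2$ belongs to $S$. Since $B^{(k)}\le0$, the total weight of $S$ is at least
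$$e^{-132\cdot40\beta k}\,W_1Y_{J_2}.$$

For a conformation $z$ of $J_1$, let $M(z)$ be the number of strong contacts it misses, so that $W(z)=W_1e^{-132\beta M(z)}$. We have $66\beta\ge2\log n$. Apply Lemma 6 at inverse temperature $66\beta$, to the matrix in which all non-zero entries of $B^{(k)}$ are replaced by $-1$. It gives $\sum_ze^{-66\beta M(z)}\le C$. The rewarded contacts spanning bead $n/2$ have total strength at most 3. So the total weight of $R$ is at most
$$C\,e^{3\beta}\,e^{-66\beta k^2/120}\,W_1Z_{J_2}.$$

For large $k_0$, inequality (4) now yields
$$t_{\rm FOLD}\ge e^{\beta k^2/2}\;Y_{J_2}/Z_{J_2}.$$
If $\beta\ge2\log n$, then $Z_{J_2}/Y_{J_2}\le Ce^{C\beta}$ by Lemmas 6 and 7(i), which proves (a).

For (b), the fragment $J_2$ on its own has width at most 11. Lemma 5 and $\beta\ge(\log n)/33$ give $Z_{J_2}/Y_{J_2}\le e^{C\beta\sqrt n}$. Since $k^2=n^{2/3}/16$, this proves (b) and completes the proof of the theorem. □

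## 4. Discussion

We now relate these results to the conjecture. In the explanation offered by Šali, Shakhnovich and Karplus, a large gap helps because it makes the native state stable at a temperature where the chain can still move. Theorem 2 proves this explanation when $\beta w$ is small, with "pronounced" measured by equilibrium probability. On the exponential scale of Levinthal's paradox, stability of the whole chain is necessary and sufficient. On the quasi-polynomial scale the same holds for the family of all fragments, provided the opening cost is small.

For the cube with matrix $B^\gamma$, the statement can be made in terms of the gap itself. Fix the temperature and multiply all contact energies by a common factor, which has the same effect as multiplying $\beta$. Theorem 3(a) shows that widening the gap 66-fold, from $\beta=(\log n)/33$ to $\beta=2\log n$, brings the folding time down from $\exp(\Omega(n^{2/3}))$ to $n^{O(\log n)}$. This is the kind of effect that Clote sought. It does not conflict with [9], which concerns the relaxation time and changes the energy of one conformation only.

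Theorem 4 shows that strengthening contacts unevenly can have the opposite effect. The matrices $B^{(k)}$ share one native state and have gaps between 1 and 11. At $\beta=2\log n$ all their fragments are native with probability bounded away from zero. Yet the logarithm of the folding time equals $w$ up to polylogarithmic factors, and $w$ ranges from a constant to order $n^{2/3}$. This agrees qualitatively with the observed dependence of folding rates on contact order [10].

Part (b) of that theorem refutes the sufficiency half of the conjecture for the worst-case expected time. As it holds at every temperature, it survives scaling $B$ to make the gap as large as we please. Its proof also applies to any symmetric subset of our moves, including the local ones.

We note, however, that our upper bounds use non-local moves, which can carry one strand past another. They describe the Metropolis algorithm rather than molecular motion. Some non-local moves are unavoidable in a statement about all starts, because no fixed set of local, length-preserving moves connects all self-avoiding walks of large length [8]. Also, the random matrices of [12,13] couple all pairs of beads. Their width is too large for our upper bounds to be informative.

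## 5. Concluding remarks

For the Metropolis algorithm with segment moves, we have shown that stability governs the folding time when the contacts spanning each bead are weak in total, and that it need not do so otherwise. Our upper bounds are quasi-polynomial, whereas the form of the conjecture stated in [9] asks for a polynomial. The loss comes from the $O(\log n)$ levels of recursion in Lemma 4, each of which keeps a few cuts open. We do not know whether the cube of Theorem 3 folds in polynomial time at some temperature.

Two further questions remain. The first is whether the hypothesis on the opening cost can be removed from Theorem 2(b); native states made of nested closed shells are a natural test. The second is whether a compact protein can be shown to fold rapidly from the straight conformation using local moves alone.

## References

[1] N. Berger, C. Kenyon, E. Mossel, Y. Peres, Glauber dynamics on trees and hyperbolic graphs, Probab. Theory Related Fields 131 (2005) 311–340.

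[2] P. Clote, Protein folding, the Levinthal paradox and rapidly mixing Markov chains, in: Proc. 26th ICALP, LNCS, vol. 1644, 1999, pp. 240–249.

[3] H. Duminil-Copin, A. Hammond, Self-avoiding walk is sub-ballistic, Comm. Math. Phys. 324 (2013) 401–423.

[4] A.V. Finkelstein, A.Ya. Badretdinov, Rate of protein folding near the point of thermodynamic equilibrium between the coil and the most stable chain fold, Fold. Des. 2 (1997) 115–121.

[5] N. Gō, Theoretical studies of protein folding, Annu. Rev. Biophys. Bioeng. 12 (1983) 183–210.

[6] J.M. Hammersley, D.J.A. Welsh, Further results on the rate of convergence to the connective constant of the hypercubical lattice, Quart. J. Math. Oxford 13 (1962) 108–110.

[7] D.A. Levin, Y. Peres, E.L. Wilmer, Markov Chains and Mixing Times, American Mathematical Society, 2009.

[8] N. Madras, A.D. Sokal, Nonergodicity of local, length-conserving Monte Carlo algorithms for the self-avoiding walk, J. Stat. Phys. 47 (1987) 573–595.

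[9] A. Nakade, S. Biswas, Effect of increasing the energy gap between the two lowest energy states on the mixing time of the Metropolis algorithm, Inform. Process. Lett. 112 (2012) 922–927.

[10] K.W. Plaxco, K.T. Simons, D. Baker, Contact order, transition state placement and the refolding rates of single domain proteins, J. Mol. Biol. 277 (1998) 985–994.

[11] D. Randall, A. Sinclair, Self-testing algorithms for self-avoiding walks, J. Math. Phys. 41 (2000) 1570–1584.

[12] A. Šali, E. Shakhnovich, M. Karplus, How does a protein fold?, Nature 369 (1994) 248–251.

[13] A. Šali, E. Shakhnovich, M. Karplus, Kinetics of protein folding: A lattice model study of the requirements for folding to the native state, J. Mol. Biol. 235 (1994) 1614–1636.

[14] A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow, Combin. Probab. Comput. 1 (1992) 351–370.

[15] R. Unger, J. Moult, Local interactions dominate folding in a simple protein model, J. Mol. Biol. 259 (1996) 988–994.

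[16] R. Zwanzig, A. Szabo, B. Bagchi, Levinthal's paradox, Proc. Natl. Acad. Sci. USA 89 (1992) 20–22.
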